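# A Transport View on the Robustness of Bayes-Optimal Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** To decide whether adversarial examples are the fault of the data or of the learner, we need to know how robust the Bayes-optimal classifier is. Richardson and Weiss showed that for mixtures of factor analyzers (MFAs) with identical spherical noise and identical singular values, it withstands perturbations of up to half the class separation as the noise vanishes. We prove a guarantee for *every MFA, at every noise level and in every dimension*. The radius is a Wasserstein distance that, for each pair of Gaussians, is found by solving one scalar equation. The corrections to this radius do not involve the ambient dimension, and their leading constants are optimal. We give a matching attack for two arbitrary Gaussians and for mixtures whose same-class components are well separated. It follows that robustness does not require symmetry between the classes: noise of bounded condition number is enough.

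**Keywords:** Adversarial Examples, Bayes Optimal, Mixture Models, Optimal Transport

## 1 Introduction

Accurate classifiers can often be fooled by very small changes to their input (Szegedy et al., 2014). Richardson and Weiss (2021) proposed to locate the cause by using data whose Bayes-optimal classifier is known. If that classifier is robust and a trained network is not, then the learning method is responsible.

This argument needs a robustness guarantee, which their Theorem 2 supplies. Suppose that both classes are MFAs, that all components have noise $\sigma^2I$ and the same singular values, and that subspaces of different classes are at least $d$ apart. Then the robust radius is at least $d/2$ as $\sigma\to0$. Their proof also assumes that each point is assigned to a single component of each class, and that the attack does not change this assignment. A companion theorem shows vulnerability in a limit of extreme asymmetry. A fitted MFA lies between these two limits, since its noise is positive and varies across pixels and components.

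In this paper we cover the whole range with one quantity, the *transport radius*. For two arbitrary Gaussians it gives the distance from a typical sample to the decision boundary, up to a constant number of standard deviations in any dimension. For arbitrary MFAs it gives a robustness guarantee with explicit corrections, and none of the assumptions above is needed. The other guarantees we know of concern special geometries, or are one-sided certificates that can be loose by an unbounded factor.

Section 2 defines the radius and states the guarantees. Section 3 shows that they are tight. Section 4 reviews earlier work, and the appendix contains the proofs.

## 2 A Tractable Description of the Optimal Margin

### 2.1 The model and the transport radius

Two classes have equal priors and densities $p_1,p_2$ on $\mathbb R^n$. The Bayes-optimal classifier outputs class 1 exactly when $p_1(x)>p_2(x)$. We consider samples from class 1, and the roles of the classes can be exchanged. The *margin*
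$$m(x)=\operatorname{dist}\big(x,\{p_2\ge p_1\}\big)$$
is the $\ell_2$ norm of the smallest successful attack. It is zero if $x$ is misclassified.

In the MFA model,
$$p_1=\sum_i\pi_i\,N(\mu_i,\,A_iA_i^T+D_i),\qquad p_2=\sum_{j=1}^K\pi_j'\,N(\mu_j',\,A_j'A_j'^T+D_j'),$$
where each $A_j'$ has at most $k$ columns. The noise covariances $D_i,D_j'$ are arbitrary positive definite matrices, so the case with no factors is the general Gaussian mixture model (GMM).

To sample from class 1, we draw a component $i$ and a latent vector $z\sim N(0,I)$, form the clean point $y=\mu_i+A_iz$, and draw $X\sim N(y,D_i)$. We call $N(y,D_i)$ a *local Gaussian* of class 1. The local Gaussians of class 2 are $g_{j,w}=N(\mu_j'+A_j'w,D_j')$.

Write $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. For a density $f$ and a function $q$, define
$$\rho_q(x)=\operatorname{dist}(x,\{q\le0\}),\qquad r_f(q)=\inf\big\{\|X'-X\|_{L^2}:\ X\sim f,\ \mathbb E\,q(X')\le0\big\}.$$
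The infimum is over all joint laws of $(X,X')$ with finite second moments. The *transport radius* from $f$ to $g$ is
$$r(f,g)=r_f\big(\log(f/g)\big).$$
Since $\mathbb E_Q\log(f/g)=\mathrm{KL}(Q\|g)-\mathrm{KL}(Q\|f)$ when these divergences are finite, this is the Wasserstein distance $W_2$ from $f$ to the distributions that $g$ explains at least as well as $f$ does.

### 2.2 Guarantees for arbitrary covariances

The adversary in the definition of $r$ only has to succeed on average. A real adversary must succeed on the sample in front of it. Our first theorem shows that the two need almost the same budget.

**Theorem 1: *Arbitrary* Gaussians.** Let $X\sim f=N(y,D)$ with $0\prec D\preceq\sigma^2I$. Let $q$ be a polynomial of degree at most two that takes a negative value, and let $r=r_f(q)$. For every $s>0$, each of the two inequalities
$$r-(1+s)\sigma\ \le\ \rho_q(X)\ \le\ r+(28+s)\sigma$$
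holds with probability at least $1-e^{-s^2/2}$.

If $\mathbb Eq(X)\le0$ then $r=0$. Otherwise, let $(\lambda_l,e_l)$ be orthonormal eigenpairs of $H=\nabla^2q$ and let $b_l=\mathbb E(e_l^T\nabla q(X))^2$. There is a unique $t>0$ with $I+tH\succ0$ that solves the first equation below, and the second equation gives $r$:
$$\sum_l b_l\,\frac{t(1+t\lambda_l/2)}{(1+t\lambda_l)^2}=\mathbb Eq(X),\qquad r^2=\sum_l\frac{b_l\,t^2}{(1+t\lambda_l)^2}.\tag{1}$$

For two distinct Gaussian classes, take $q=\log(p_1/p_2)$, so that $\rho_q=m$. With $f=p_1$, the margin is $r(p_1,p_2)\pm O(\sigma)$, whatever the covariance of class 2. If each class is a single factor analyzer, we may instead take $f$ to be a local Gaussian. This determines the margin at each clean point, up to the scale of the noise.

Our main result treats mixtures.

**Theorem 2: *Arbitrary* MFA.** Let $p_1,p_2$ be any MFAs. Fix $(i,z)$, let $X\sim f=N(\mu_i+A_iz,D_i)$, and suppose that $D_i\preceq\sigma^2I$. Set
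$$R=\inf_{j,w}r(f,g_{j,w}),\qquad h=\log\frac1{\pi_i}+\frac{\|z\|^2}2+\frac12\log\det(I+A_i^TD_i^{-1}A_i).$$
For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
$$m(X)\ \ge\ \sqrt{\big(R^2-\sigma^2(2h+k)\big)_+}\ -\ \sigma\Big(\sqrt k+\sqrt{2\log(K/\varepsilon)}+1\Big).\tag{2}$$

Only the noise of the sample's own component sets the scale $\sigma$. The components of class 2 may be arbitrarily wide or thin, and components may overlap in any way.

The term $h$ is also controlled by intrinsic quantities. Suppose that class 1 has at most $K$ components, each with at most $k$ factors, and that $\|D_i^{-1/2}A_i\|\le a$. With probability at least $1-2\varepsilon$ over $(i,z)$, we have $\pi_i\ge\varepsilon/K$ and $\|z\|\le\sqrt k+\sqrt{2\log(1/\varepsilon)}$. On this event,
$$h\le\log K+3\log(1/\varepsilon)+k+\tfrac k2\log(1+a^2).$$
Section A.6 extends Theorem 2 to mixtures of non-Gaussian components.

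### 2.3 Equal and unequal noise

Let $d(y)$ be the distance from the clean point $y$ to the nearest subspace of class 2.

**Equal spherical noise.** If two Gaussians have covariance $\sigma^2I$, then (1) gives half the distance between their means. So when all noise covariances equal $\sigma^2I$ we have $R=d(y)/2$, and (2) implies
$$m(X)\ \ge\ \frac{d(y)}2-\sigma\Big(\sqrt k+\sqrt{2\log(K/\varepsilon)}+1\Big)-\frac{2\sigma^2(2h+k)}{d(y)}.$$
Here $d(y)\ge d$, and $\sigma^2h\to0$ as $\sigma\to0$. This recovers Theorem 2 of Richardson and Weiss without the assumptions on singular values and assignments. The bound remains informative when subspaces of different classes intersect away from $y$.

For a numerical illustration, their face models have $\sigma=0.01$, $k=10$ and a mean distance of $6.2$ to the other class. For $d(y)=6.2$, $K\le200$ and $h\le150$, inequality (2) guarantees a margin of $3.0$ with probability $0.99$. They report that their attacks needed a mean norm of about $3$.

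**Unequal spherical noise.** Let $f=N(0,\sigma^2I)$ and $g=N(\mu,\tau^2I)$, with $\|\mu\|=d$ and $\Delta=\tau^2-\sigma^2\ne0$. Section A.4 shows that
$$r(f,g)=\frac{\sigma}{|\Delta|}\,\Big|\,\tau\sqrt{d^2+2n\Delta\log(\tau/\sigma)}-\sqrt{\sigma^2d^2+n\Delta^2}\,\Big|.\tag{3}$$
If both noise levels vanish at a fixed ratio, then $r\to d/(1+\tau/\sigma)$. If only $\sigma$ vanishes, then $r\sim\sigma\sqrt{2n\log(1/\sigma)}$. By Theorem 1, this is the exact rate at which the narrow class becomes vulnerable. The factor $\sqrt n$ means that a very asymmetric pair can still be robust in high dimension.

**General noise.** A similar conclusion holds when every component has its own noise covariance.

**Theorem 3: *Well-conditioned* MFA.** Suppose that all noise covariances have their eigenvalues in $[\sigma^2/\kappa^2,\sigma^2]$. With $f$ and $R$ as in Theorem 2,
$$R\ \ge\ \frac{0.3}{\kappa}\,\inf_{j,w}W_2(f,g_{j,w})\ \ge\ \frac{0.3}{\kappa}\,d(y).$$
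Conversely, let $C$ be the class 2 region of any classifier, and suppose that $g_{j,w}(C)\ge1/2$. Then $\mathbb E\operatorname{dist}(X,C)\le W_2(f,g_{j,w})+5\sigma$.

Thus, up to the corrections in (2), no classifier that recognizes the local Gaussians of class 2 beats the Bayes-optimal margin by more than a factor $O(\kappa)$. The order $1/\kappa$ cannot be improved, because (3) gives $d/(1+\kappa)$ for small noise levels with ratio $\kappa$.

## 3 Tightness: How Much Does the Guarantee Lose?

Theorem 1 shows that the radius $R$ is the correct one for every pair of Gaussians. The next theorem extends this to mixtures and shows that the three corrections in (2) are needed.

**Theorem 4: *Matching* attacks.**

(a) Consider a GMM in which class 1 has components $f_1,\dots,f_{K_1}$ and class 2 has components $g_1,\dots,g_K$. Let $X\sim f=f_i$, with covariance at most $\sigma^2I$, and let $j$ attain $R=\min_jr(f,g_j)$. Put $h'=\log(1/\pi_j')$ and $R_+=\sqrt{R^2+2\sigma^2h'}$. Suppose that $R^2>2\sigma^2h'$ and that, for some $s>0$,
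$$r(f,f_l)>R_++(29+2s)\sigma\quad\text{for all }l\ne i.$$
Then $m(X)\le R_++(28+s)\sigma$ with probability at least $1-K_1e^{-s^2/2}$.

(b) Fix $c\in(0,1)$. Theorem 2 becomes false if any one of the terms $2h$, $\sqrt k$ and $\sqrt{2\log(K/\varepsilon)}$ is multiplied by $c$. This remains so if the final $1$ in (2) is replaced by any constant.

Some separation is needed in (a), because one component can shield another component of its class. On the line, with small equal noise, place class 1 at $0$ and $0.9$ and class 2 at $1$. Samples near $0$ have $R=0.5$ but a margin close to $0.95$. Theorem 2 needs no such condition.

## 4 Related Work

The closest work is that of Richardson and Weiss (2021), from whom we take the setting. Javanmard and Mehrabi (2021) prove that the Bayes-optimal classifier becomes robust in certain latent models as the ambient dimension grows, and they study MFAs experimentally. Min and Vidal (2025) determine the largest defensible attack for isotropic mixtures with orthonormal centers. Theorem 2 places no condition on the centers or the covariances.

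For unequal covariances, Emmanouilidis et al. (2026) give a pointwise certificate for the Bayes rule with one Gaussian per class. It uses the gradient and the least curvature of the log-likelihood ratio, and our proof of Theorem 3 uses an averaged form of the same Taylor bound. That certificate can be far below the margin. For $p_1=N(0,I_2)$ and $p_2=N((d,0),\operatorname{diag}(1,d^{-2}))$ it equals $q(X)/\|\nabla q(X)\|$, which stays bounded as $d\to\infty$, while the margin is at least $d/2-O(1)$. Theorem 1 is accurate to an additive constant here. Fawzi et al. (2018) bound the robustness of quadratic classifiers from above in terms of second moments.

Another line of work studies the best achievable adversarial risk (Bhagoji et al., 2019; Pydi and Jog, 2020; Dobriban et al., 2020) or the existence of some robust classifier (Pal et al., 2023). The first two of these papers use optimal transport between the two classes. We study one given classifier, and transport a class to its decision boundary.

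Several of our tools are known. The Wasserstein distance to a moment constraint is the profile function of Blanchet et al. (2019). Formula (1) is an instance of the duality for quadratic losses in distributionally robust optimization (Kuhn et al., 2019), and Ilyas et al. (2019) analyze a Gaussian adversary whose budget is imposed on average. What Theorem 1 adds is that this averaged problem determines the margin of individual samples, with a dimension-free additive error. Its proof adapts the eigenvector step of Moré and Sorensen (1983) and the fourth moment method, which He et al. (2008) used to round semidefinite relaxations.

## 5 Discussion

The robust symmetric case and the vulnerable case of very unequal noise levels are described by the same transport radius. Theorem 2 can be applied to a fitted MFA without first making its components symmetric, which widens the family of datasets on which the vulnerability of a network can be attributed to learning.

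Our results have limits. They concern $\ell_2$ attacks, and they do not resolve margins below the largest noise standard deviation of the sample's component. When same-class components shield each other, we prove only the lower bound. Determining the margin in that case remains open.

## Appendix A. Proofs

### A.1 Tools

Let $X\sim f$, where $f$ is a nondegenerate Gaussian with covariance at most $\sigma^2I$. We use three standard inequalities (Talagrand, 1996; Bakry et al., 2014).

- **Poincaré.** $\operatorname{Var}\phi(X)\le\sigma^2\,\mathbb E\|\nabla\phi(X)\|^2$ for locally Lipschitz $\phi$.
- **Concentration.** If $\phi$ is 1-Lipschitz, then $\mathbb P(\phi(X)-\mathbb E\phi(X)\ge s\sigma)\le e^{-s^2/2}$.
- **Talagrand.** $W_2^2(f,g)\le2\sigma^2\,\mathrm{KL}(g\|f)$ for every density $g$.

Applying concentration to $-\phi$ shows that, for 1-Lipschitz $\phi$,
$$\mathbb P(\phi(X)\le u)\ge\alpha\quad\Longrightarrow\quad\mathbb E\phi(X)\le u+\sigma\sqrt{2\log(1/\alpha)}.\tag{4}$$

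We also use the **S-lemma** (see Pólik and Terlaky, 2007). Let $\alpha,\beta$ be polynomials of degree at most two on a Euclidean space. If $\alpha$ takes a negative value and $\beta\ge0$ wherever $\alpha\le0$, then $\beta+\nu\alpha\ge0$ everywhere for some $\nu\ge0$.

**Lemma A.1: Nearest-point attack.** Let $q$ be continuous, with $\{q\le0\}$ nonempty. There is a random vector $X'$ such that $q(X')\le0$ and $\|X'-X\|_{L^2}\le\mathbb E\rho_q(X)+\sigma$.

**Proof:** Let $X'$ be a measurable choice of a nearest point to $X$ in the closed set $\{q\le0\}$. Since $\rho_q$ is 1-Lipschitz, Poincaré gives $\mathbb E\rho_q(X)^2\le(\mathbb E\rho_q(X))^2+\sigma^2$. $\square$

**Lemma A.2: Quadratic forms.** If $Z$ is a polynomial of degree at most two in a Gaussian vector, then $\mathbb P(Z\le\mathbb EZ)\ge1/60$.

**Proof:** We may assume that $\mathbb EZ=0$ and $\mathbb EZ^2=1$. After diagonalization, $Z$ is a sum of independent terms $a(G^2-1)+bG$ with $G$ standard normal. Such a term has variance $v=2a^2+b^2$ and fourth cumulant $48a^4+48a^2b^2\le12v^2$. Hence $\mathbb EZ^4\le15$, and Hölder's inequality gives $\mathbb E|Z|\ge15^{-1/2}$. Finally, $\frac12\mathbb E|Z|=\mathbb E\max(-Z,0)\le\mathbb P(Z\le0)^{1/2}$. $\square$

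### A.2 Proof of Theorem 1 – *Arbitrary* Gaussians

By concentration, it suffices to show that $r-\sigma\le\mathbb E\rho_q(X)\le r+28\sigma$. The first inequality follows from Lemma A.1. Since $\sqrt{2\log960}<4$, the second follows from (4) once we prove that
$$\mathbb P\big(\rho_q(X)\le r+24\sigma\big)\ \ge\ \frac1{60}-\frac1{64}=\frac1{960}.\tag{5}$$
If $\mathbb Eq(X)\le0$, then $r=0$ and Lemma A.2 gives (5). Assume from now on that $\mathbb Eq(X)>0$.

**The optimal average attack.** For $t\ge0$ with $I+tH\succ0$, the function $\mathcal L(x,v)=\|v\|^2+2t\,q(x+v)$ is minimized over $v$ at
$$\delta(x)=-t(I+tH)^{-1}\nabla q(x).$$
Expanding in the eigenbasis of $H$ gives $\mathbb Eq(X+\delta(X))=\mathbb Eq(X)-S(t)$, where $S(t)$ is the first sum in (1). We have $S(0)=0$, and $S'(t)=\sum_lb_l(1+t\lambda_l)^{-3}>0$ because $q$ is not constant.

If the least eigenvalue $\lambda_l$ is negative, then $b_l\ge\lambda_l^2e_l^TDe_l>0$, so $S(t)\to\infty$ as $t\uparrow1/|\lambda_l|$. If $H\succeq0$, pick $x_0$ with $q(x_0)<0$. Comparing $\delta(x)$ with $v=x_0-x$ gives
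$$\mathbb Eq(X+\delta(X))\le q(x_0)+\frac{\mathbb E\|X-x_0\|^2}{2t},$$
which is negative for large $t$. In both cases exactly one admissible $t>0$ satisfies $\mathbb Eq(X+\delta(X))=0$. Fix this $t$.

Every $X'$ with $\mathbb Eq(X')\le0$ satisfies
$$\mathbb E\|X'-X\|^2\ge\mathbb E\mathcal L(X,X'-X)\ge\mathbb E\mathcal L(X,\delta(X))=\mathbb E\|\delta(X)\|^2.$$
Since $X+\delta(X)$ is feasible, $r^2=\mathbb E\|\delta(X)\|^2$. This proves (1).

Let $\gamma>0$ be the least eigenvalue of $I+tH$, with unit eigenvector $e$. The Jacobian of $\delta$ is the symmetric matrix $M=(I+tH)^{-1}-I$, whose eigenvalues lie in $(-1,\,1/\gamma-1]$.

**Case $\gamma\ge1/2$.** Here $\delta$ is 1-Lipschitz, so $\mathbb P(\|\delta(X)\|>r+3\sigma)\le e^{-9/2}<1/64$. By Lemma A.2, $q(X+\delta(X))\le0$ with probability at least $1/60$. This gives (5).

**Case $\gamma<1/2$.** Now $\|\delta(X)\|$ need not concentrate, and we correct the attack along $e$. Define
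$$F(x)=\mathcal L(x,\delta(x))-\gamma\|\delta(x)\|^2,\qquad\text{so that}\qquad\mathbb EF(X)=(1-\gamma)r^2.$$
By the optimality of $\delta(x)$, the first term has gradient $2t\nabla q(x+\delta(x))=-2\delta(x)$. Therefore $\nabla F=-2(I+\gamma M)\delta$, and
$$\|\nabla F\|\le2(2-\gamma)\|\delta\|\le6(1-\gamma)\|\delta\|.$$
By Poincaré, the standard deviation of $F(X)$ is at most $6(1-\gamma)\sigma r$. Put $u=r+24\sigma$. By Chebyshev's inequality, except with probability at most $1/64$,
$$F(X)\le(1-\gamma)(r^2+48\sigma r)\le(1-\gamma)u^2.$$
By Lemma A.2, $\|\delta(X)\|\le r$ with probability at least $1/60$.

Suppose that both events hold at $x$, and write $\delta=\delta(x)$. Choose $a\in\mathbb R$ with $a\,e^T\delta\ge0$ and $\|\delta+ae\|=u$. Then $a^2\le u^2-\|\delta\|^2$. Since $\mathcal L(x,\delta+ae)=\mathcal L(x,\delta)+\gamma a^2$,
$$2t\,q(x+\delta+ae)=\mathcal L(x,\delta)+\gamma a^2-u^2\le F(x)-(1-\gamma)u^2\le0.$$
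Thus $\rho_q(x)\le u$, which proves (5). $\square$

### A.3 Proof of Theorem 2 – *Arbitrary* MFA

We first show that the transport radius is stable when the threshold of the likelihood ratio is moved. The bound does not depend on the shape of $g$.

**Lemma A.3: Moving the threshold.** Let $f,g$ be nondegenerate Gaussians, with the covariance of $f$ at most $\sigma^2I$. Let $q=\log(f/g)$, $r=r(f,g)$ and $h\ge0$.

(i) We have $r_f(q-h)^2\ge r^2-2\sigma^2h$.

(ii) If $r^2>2\sigma^2h$, then $q+h$ takes a negative value and $r_f(q+h)^2\le r^2+2\sigma^2h$.

**Proof:** The case $f=g$ is trivial, so let $\Lambda=\mathrm{KL}(g\|f)>0$. By Talagrand's inequality there is a coupling $(X,Y)$ of $f$ and $g$ with $\mathbb E\|Y-X\|^2\le2\sigma^2\Lambda$. Also, $\mathbb Eq(Y)=-\Lambda$.

Given any pair $(X,X')$ with $X\sim f$, mix its law with that of $(X,Y)$, using weights $1-\eta$ and $\eta$. The resulting pair $(X,X'')$ still has $X\sim f$, and
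$$\mathbb Eq(X'')=(1-\eta)\,\mathbb Eq(X')-\eta\Lambda,\qquad\mathbb E\|X''-X\|^2\le\mathbb E\|X'-X\|^2+2\sigma^2\eta\Lambda.$$

For (i), suppose that $\mathbb Eq(X')\le h$ and take $\eta=h/(h+\Lambda)$. Then $\mathbb Eq(X'')\le0$ and $\eta\Lambda\le h$, so $r^2\le\mathbb E\|X'-X\|^2+2\sigma^2h$.

For (ii), note that $Y$ is feasible in the definition of $r$. Hence $r^2\le2\sigma^2\Lambda$, so $h<\Lambda$ and $\mathbb Eq(Y)+h<0$. Now suppose that $\mathbb Eq(X')\le0$ and take $\eta=h/\Lambda$. Then $\mathbb Eq(X'')\le-h$, and the squared cost increases by at most $2\sigma^2h$. $\square$

An adversary may aim each sample at a different point of a class 2 subspace. The next lemma bounds what it gains from this freedom.

**Lemma A.4: One subspace.** Let $X\sim f=N(y,D)$ with $0\prec D\preceq\sigma^2I$. Let $g_w=N(\mu'+A'w,D')$, and suppose that $r(f,g_w)\ge R\ge0$ for all $w\in\mathbb R^k$. Put $\bar q=\min_w\log(f/g_w)$. If $h\ge0$ and $\mathbb E\bar q(X')\le h$, then
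$$\big(\|X'-X\|_{L^2}+\sigma\sqrt k\big)^2\ \ge\ R^2-\sigma^2(2h+k).$$

**Proof:** The minimization over $w$ is a weighted least squares problem. It has a solution $w(x)$ that is affine in $x$, so $\bar q$ is a polynomial of degree at most two. The hypothesis and the conclusion therefore depend only on the first two moments of $(X,X')$. We may thus assume that this pair is jointly Gaussian, possibly degenerate.

Let $\Omega$ be a standard Gaussian vector of dimension at most $k$ such that $\Omega$ and $w(X')$ are affine functions of each other. Regressing on $\Omega$ gives
$$X=X_0+B\Omega,\qquad X'=X_0'+B'\Omega,$$
with $(X_0,X_0')$ independent of $\Omega$. Since $BB^T\preceq D$, we have $\|B\|_F^2\le k\sigma^2$. The vector $w(X_0')=w(X'-B'\Omega)$ is a function of $\Omega$ and is also independent of $\Omega$. It is therefore almost surely constant.

For a fixed vector $\omega$, let $X_\omega'=X_0'+B'\omega$, and define
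$$\alpha(\omega)=\mathbb E\bar q(X_\omega'),\qquad\beta(\omega)=\mathbb E\|X_\omega'-X\|^2=\mathbb E\|X_\omega'-X_0\|^2+\|B\|_F^2.$$
Both are polynomials of degree at most two. Because $w(X_\omega')$ is almost surely constant, $\alpha(\omega)=\mathbb E\log(f/g_w)(X_\omega')$ for a single $w$. Fix $h_1>h$. Lemma A.3(i) gives
$$\alpha(\omega)\le h_1\quad\Longrightarrow\quad\beta(\omega)\ge R^2-2\sigma^2h_1.$$

By independence, $\mathbb E\alpha(\Omega)=\mathbb E\bar q(X')<h_1$, so $\alpha-h_1$ takes a negative value. The S-lemma gives $\nu\ge0$ such that
$$\beta(\omega)\ge R^2-2\sigma^2h_1+\nu\big(h_1-\alpha(\omega)\big)\quad\text{for all }\omega.$$
Averaging over the law of $\Omega$, we obtain
$$R^2-2\sigma^2h_1\le\mathbb E\beta(\Omega)=\mathbb E\|X'-X_0\|^2+\|B\|_F^2\le\big(\|X'-X\|_{L^2}+\sigma\sqrt k\big)^2+k\sigma^2.$$
Now let $h_1\downarrow h$. $\square$

**Proof of Theorem 2:** Let $\varphi$ be the standard Gaussian density of the latent vector. By Bayes' rule, the density of component $i$ at any point $x$ equals $f(x)\varphi(z)/p(z\mid x)$. The posterior $p(\cdot\mid x)$ is Gaussian with precision $I+A_i^TD_i^{-1}A_i$. Bounding it by its peak value gives $p_1(x)\ge e^{-h}f(x)$ for all $x$.

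The density $p_2$ is an average of local Gaussians, so $p_2\le\max_j\max_wg_{j,w}$. With $\bar q_j=\min_w\log(f/g_{j,w})$, it follows that
$$\{p_2\ge p_1\}\subseteq\bigcup_{j=1}^K\{\bar q_j\le h\},\qquad\text{and so}\qquad m\ge\min_j\rho_{\bar q_j-h}.$$
Each set in this union is nonempty, since one density cannot exceed another everywhere. Lemmas A.1 and A.4 give
$$\mathbb E\rho_{\bar q_j-h}(X)\ge\sqrt{\big(R^2-\sigma^2(2h+k)\big)_+}-\sigma\sqrt k-\sigma.$$
Concentration with $s=\sqrt{2\log(K/\varepsilon)}$ and a union bound over $j$ give (2). $\square$

### A.4 Proof of Theorem 3 – *Well-conditioned* MFA

Let $f=N(y,D)$, and let $g=N(y',D')$ be a local Gaussian of class 2. Write $\sigma_0=\sigma/\kappa$, $q=\log(f/g)$ and $v=y-y'$. Then $\nabla q(x)=H(x-y)+D'^{-1}v$, where $H=D'^{-1}-D^{-1}\succeq-\sigma_0^{-2}I$.

Let $(\theta_l,u_l)$ be orthonormal eigenpairs of $D^{1/2}D'^{-1}D^{1/2}$, and put $v_l=D^{-1/2}u_l$. With $\Lambda=\mathrm{KL}(f\|g)$,
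$$2\Lambda=\sum_l(\theta_l-1-\log\theta_l)+v^TD'^{-1}v,\qquad\mathbb E\|\nabla q(X)\|^2=\sum_l(\theta_l-1)^2\|v_l\|^2+\|D'^{-1}v\|^2.$$
From $v_l^TDv_l=1$ and $v_l^TD'v_l=1/\theta_l$, we get $\|v_l\|^2\le\sigma_0^{-2}/\max(1,\theta_l)$. We also have $\|D'^{-1}v\|^2\le\sigma_0^{-2}v^TD'^{-1}v$ and
$$\theta-1-\log\theta=\int_1^\theta\frac{a-1}a\,da\ge\frac{(\theta-1)^2}{2\max(1,\theta)}.$$
Together these give $\mathbb E\|\nabla q(X)\|^2\le4\Lambda/\sigma_0^2$.

Suppose that $\mathbb Eq(X')\le0$, and let $c=\|X'-X\|_{L^2}$. Expanding $q$ about $X$ and using Cauchy–Schwarz,
$$0\ge\Lambda-\frac{2c\sqrt\Lambda}{\sigma_0}-\frac{c^2}{2\sigma_0^2},\qquad\text{so}\qquad c\ge(\sqrt6-2)\,\sigma_0\sqrt\Lambda.$$
Talagrand's inequality for $g$ gives $\sqrt\Lambda\ge W_2(f,g)/(\sqrt2\sigma)$. Thus $r(f,g)\ge(\sqrt3-\sqrt2)W_2(f,g)/\kappa$. The first claim follows, since $\sqrt3-\sqrt2>0.3$ and $W_2(f,g)\ge\|y-y'\|$.

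For the converse, recall that the optimal coupling of two Gaussians is affine. It can be written $X=y+BG$, $Y=y'+B'G$, with $G$ standard Gaussian and $\|B\|,\|B'\|\le\sigma$. Hence $\|X-Y\|$ is $2\sigma$-Lipschitz in $G$ and has mean at most $W_2(f,g)$. Put $s=\sqrt{2\log4}$. With probability at least $1/4$, both $Y\in C$ and $\|X-Y\|\le W_2(f,g)+2s\sigma$. By (4), $\mathbb E\operatorname{dist}(X,C)\le W_2(f,g)+3s\sigma$, and $3s<5$. $\square$

**Proof of (3):** Completing the square gives
$$\log\frac{f(x)}{g(x)}=\frac{\Delta}{2\sigma^2\tau^2}\big(\varrho^2-\|x-x_0\|^2\big),\qquad x_0=-\frac{\sigma^2}\Delta\mu,\qquad\varrho^2=\frac{\sigma^2\tau^2}{\Delta^2}\Big(d^2+2n\Delta\log\frac\tau\sigma\Big).$$
The vector $X$ itself is infeasible, so a feasible $X'$ must bring $\|X'-x_0\|_{L^2}$ to $\varrho$ or past it. By the triangle inequality this costs at least $\big|\varrho-\sqrt{\|x_0\|^2+n\sigma^2}\big|$. Dilating $X$ about $x_0$ attains this cost. $\square$

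### A.5 Proof of Theorem 4 – *Matching* Attacks

**Part (a).** Let $q=\log(f/g_j)$. By Lemma A.3(ii), Theorem 1 applies to $q+h'$, and $r_f(q+h')\le R_+$. Use its upper bound for $q+h'$ and its lower bound for each $\log(f/f_l)$. With probability at least $1-K_1e^{-s^2/2}$,
$$\rho_{q+h'}(X)\le R_++(28+s)\sigma<\rho_{\log(f/f_l)}(X)\quad\text{for all }l\ne i.$$
Let $x'$ be a nearest point to $X$ in $\{q+h'\le0\}$. Then $f_l(x')<f(x')$ for all $l\ne i$, and so
$$p_1(x')\le f(x')\le\pi_j'g_j(x')\le p_2(x').$$

**Part (b).** We give three examples, all with $\sigma=1$ and $\varepsilon=1/4$.

*Number of components.* In $\mathbb R^K$, with standard basis $e_j$, let $p_1=N(0,I)$ and $p_2=\frac1K\sum_jN(Ke_j,I)$. Then $R=K/2$ and $h=k=0$. We have $p_2(x)\ge p_1(x)$ as soon as some $x_j\ge K/2+(\log K)/K$. Thus $m(X)\le(R+1-\max_jX_j)_+$. Since $\max_jX_j/\sqrt{2\log K}\to1$ in probability, the modified bound fails for large $K$.

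*Rank.* Write $x=(u,v)\in\mathbb R^k\times\mathbb R$ and let $p_1=N(0,I)$, so that $h=0$. Let class 2 be a single factor analyzer with mean zero, loading $A'w=(\sqrt\ell\,w,0)$ and noise $\operatorname{diag}(I_k,e^{2\ell})$. For its local Gaussian $g$ centered at $(a,0)$,
$$\log(f/g)(u,v)\ge\ell-a^Tu+\tfrac12\|a\|^2-\tfrac12v^2.$$
A feasible $X'=(U',V')$ therefore satisfies $\|\mathbb EU'\|^2+\|V'\|_{L^2}^2\ge2\ell$. Its squared cost is at least $\|\mathbb EU'\|^2+(\|V'\|_{L^2}-1)^2$, so $R\ge\sqrt{2\ell}-1$. On the other hand,
$$\log(p_1/p_2)(u,v)\le\ell+\frac k2\log(1+\ell)-\frac{\ell\,\|u\|^2}{2(1+\ell)}.$$
For fixed $k$ and large $\ell$, this is negative whenever $\|u\|\ge\sqrt{2\ell}+1$. Writing $X=(U,V)$, we then have $m(X)\le(R+2-\|U\|)_+$, while $\sqrt{R^2-k}\ge R-1$. Since $\|U\|/\sqrt k\to1$ in probability, the modified bound fails if we take first $k$ and then $\ell$ large.

*The term $2h$.* On the line, let $p_1=p_2=N(0,\tau^2)$, so that $m\equiv0$. Write class 1 with noise $1$ and loading $\sqrt{\tau^2-1}$, and class 2 with no factors. Then $k=0$, $K=1$ and $h=\log\tau+z^2/2$. From $\log(f/p_2)(x)\ge\log\tau-(x-y)^2/2$ we get $R\ge\sqrt{2\log\tau}-1$. For every fixed $z$, $R^2-2ch\to\infty$ as $\tau\to\infty$, so the modified bound would be positive. $\square$

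### A.6 Beyond Gaussian Components

**Theorem 5: *Non-Gaussian* mixtures.** Let $f,g_1,\dots,g_K$ be positive continuous densities with finite second moments, whose logarithms grow at most quadratically in absolute value. Suppose that $f$ is $C^2$ with $-\nabla^2\log f\succeq\sigma^{-2}I$. Let $p_1\ge\pi f$ for some $\pi\in(0,1]$, and let $p_2$ be any mixture of the $g_j$. Then, for $X\sim f$, inequality (2) holds with probability at least $1-\varepsilon$, with $R=\min_jr(f,g_j)$, $h=\log(1/\pi)$ and $k=0$.

**Proof:** The Poincaré, concentration and Talagrand inequalities hold for such an $f$ with the same constants (Otto and Villani, 2000; Bakry et al., 2014). The growth condition makes every expectation in Lemmas A.1 and A.3(i) finite, and their proofs use no other property of Gaussians. With $q_j=\log(f/g_j)$, these lemmas give
$$\mathbb E\rho_{q_j-h}(X)\ge\sqrt{(R^2-2\sigma^2h)_+}-\sigma.$$
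As before, $m\ge\min_j\rho_{q_j-h}$. Concentration and a union bound complete the proof. $\square$
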